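# An Exact Trade-off Between Gain Overestimation and Accuracy in Fast-Sampled Adaptive-Robust Control of Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive-robust control (ARC) seeks a switching gain that neither exceeds an unknown uncertainty bound nor sacrifices accuracy. This work studies how far the two aims are compatible for fully actuated Euler-Lagrange (EL) systems with unknown inertia and bounded measurable disturbances. The state is sampled without noise, and the results are asymptotic as the sampling period tends to zero. Let $P$ be the ratio of the peak Euclidean torque norm to the uncertainty bound. Let $\beta$ be the ratio of the ultimate filtered tracking error to the error guaranteed with known inertia. With two or more degrees of freedom and no overestimation in steady state, the pair $(P,\beta)$ is attainable if and only if $(P-1)(\beta-1)\ge2$. Necessity holds for every causal controller and every mechanism, even one known up to a scale factor. Sufficiency is shown by a controller that needs no prior model or bound. If steady-state overestimation is allowed, the best $\beta$ is determined within a factor of five. With one degree of freedom there is no trade-off.

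**Index Terms**—Adaptive-robust control, Euler-Lagrange systems, gain overestimation, performance limits, sampled-data control.

## I. Introduction

### A. Background

A switching gain that is too large wastes control effort, and one that is too small loses accuracy. Roy, Basu Roy and Kar [1] call this the overestimation-underestimation problem. Their Adaptive Switching-gain based Robust Control (ASRC) addresses it for EL systems without presuming a constant bound on the state-dependent uncertainty. That work was continued in [2], [3]. Other approaches use gains that rise and fall around a threshold [4], the equivalent control [5], or barrier functions [6]. These works analyse particular laws and do not determine how much overestimation is unavoidable.

Sampling makes the question quantitative, since a first-order sliding mode then has an error proportional to the sampling period [7]. Ovalle et al. [8] proved that no sampled controller can enforce a predefined error bound against disturbances of unknown size. This leaves open whether adaptation can recover the accuracy of a known model. Accuracy limits for known plants are studied in [9]. In discrete-time adaptive control, Sokolov [10], [11] approaches the known-model value of a single performance criterion. Ho [12] finds the exact worst-case peak of a scalar plant with an unknown pole and a known input gain. To our knowledge, the joint limit on torque and accuracy, with both inertia and uncertainty bound unknown, has not been determined.

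### B. Motivation

Consider a planar point mass $m\ddot q=\tau+\sigma$ with $\|\sigma\|\le D$, sampled with period $h$. If $m$ is known, deadbeat control keeps the sampled velocity within $hD/m$ using $\|\tau\|\le D$.

Now suppose that the observed acceleration is $(\tau+\sqrt2\,\nu)/2$, where $\nu$ is a unit vector orthogonal to $\tau$. As long as $\|\tau\|\le\sqrt2$, this has two explanations:

- a light mass, with $m=1$ and $D=1$;
- a heavy mass, with $m=2$ and $D=\sqrt2$.

Under the first, any torque above $1$ is an overestimate. Under the second, any error above $h/\sqrt2$ is a loss of accuracy. A controller free of both defects must therefore deliver the accuracy of the heavy plant with the torque of the light one. A large test torque would separate the two explanations, but it would itself be an overestimate.

### C. Contribution

Let $P$, $A$ and $\beta$ measure peak torque, steady-state torque and steady-state error, each relative to its known-model value. Definition 1 makes this precise for fast, noise-free sampling.

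- For $n\ge2$ degrees of freedom and $A=1$, the attainable ratios are exactly those with
$$(P-1)(\beta-1)\ge2. \tag{1}$$
The constant does not depend on $n$ or on the mechanism.
- For $n\ge2$ and $1<A\le P$, the same design is within a factor of five of the best $\beta$.
- For scalar inertia matrices and $A=P$, the best $\beta$ is found exactly. If $n\ge2$, full accuracy costs overestimation by $\sqrt2$. If $n=1$, it costs nothing.

The construction uses several known ideas. These are finitely convergent dead-zone adaptation [13], finite-mistake analysis [14], saturated deadbeat control [15], the enclosure of two ellipsoids by a weighted sum [16], and an offset as in integral sliding modes [17]. The sideways disturbance in the lower bound is related to the games in [18], [19]. Everything needed is proved below.

### D. Organization and Notations

Section II gives the controller, its analysis and the lower bounds. Section III applies them to a wheeled mobile robot (WMR), and Section IV concludes.

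The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, $\|\cdot\|_F$ the Frobenius norm, and $\lambda_{\min}$ the least eigenvalue. The map $\mathrm{sat}_a$ is the projection onto the ball of radius $a$ about the origin. Constants in $O(\cdot)$ may depend on the plant, the reference, $D$ and the design parameters. They never depend on $h$, on time or on the particular disturbance.

## II. Controller Design

### A. Problem Formulation

Consider the EL system
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)+f(\dot q)+d_s=\tau,\qquad q\in\mathbb R^n. \tag{2}$$
Here $M$ is continuously differentiable and $C,g,f$ are locally Lipschitz. As in [1], the following properties hold with unknown constants.

**Property 1:** $\dot M-2C$ is skew symmetric.

**Property 2:** $\|g\|\le g_b$, $\|f(\dot q)\|\le f_b\|\dot q\|$, and $d_s$ is measurable and bounded.

**Property 3:** $M$ is symmetric and $0<\mu_1I\le M(q)\le\mu_2I$.

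**Property 4:** $\|C(q,\dot q)\|\le C_b\|\dot q\|$.

Call $\Sigma=(M,C,g,f)$ a *plant*. The reference $q^d$ is twice continuously differentiable, with $q^d,\dot q^d,\ddot q^d$ bounded. For a symmetric $\Omega>0$, put
$$e=q-q^d,\qquad e_f=\dot e+\Omega e,\qquad \xi=[e^T\ \dot e^T]^T.$$

**Characterization of the uncertainty:** Along the reference, the overall uncertainty is
$$\sigma(t)=-\big(M(q^d)\ddot q^d+C(q^d,\dot q^d)\dot q^d+g(q^d)+f(\dot q^d)+d_s\big).$$
Let $D>0$ be an unknown bound on $\|\sigma\|$. It corresponds to the constant term of the state-dependent bound in [1] and places no restriction on the state. Put
$$\mu=\inf_t\lambda_{\min}(M(q^d(t))),\qquad R=D/\mu.$$

A *controller* is any deterministic rule that chooses $\tau_k$ from the reference and the states observed up to $t_k=kh$. The torque $\tau_k$ is held on $[t_k,t_{k+1})$. For bounded torque and $\|\xi\|\le1$, equation (2) gives
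$$\dot e_f=M(q^d)^{-1}(\tau+\sigma)+O(\|\xi\|).$$
In particular, $\dot\xi$ is bounded. Write
$$z_k=e_f(t_k)/h,\qquad y_k=z_{k+1}-z_k,\qquad M_k=M(q^d(t_k)),$$
and let $\sigma_k$ be the mean of $\sigma$ on $[t_k,t_{k+1}]$. For bounded torque, $\|\xi(t_k)\|\le1/2$ and small $h$, integration yields
$$y_k=M_k^{-1}(\tau_k+\sigma_k)+O(h+\|\xi(t_k)\|). \tag{3}$$

**Evaluation of a controller:** If $M$ is known, the law $\tau_k=-M_kz_k$ gives $\|\tau_k\|\le D$ and $\|z_k\|\le R$, up to terms that vanish with $h$. These are the benchmarks.

**Definition 1.** Let $1\le A\le P<\infty$ and $0<\beta<\infty$. The triple $(P,A,\beta)$ is *attainable* on a family of plants if there are controllers, one for each $h$, with the following property. For every plant in the family, every reference and every $D$, the conditions $\xi(0)=0$ and $\|\sigma\|\le D$ imply
$$\sup_k\|\tau_k\|\le PD+o(1), \tag{4a}$$
$$\limsup_{k\to\infty}\|\tau_k\|\le AD+o(1), \tag{4b}$$
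$$\limsup_{k\to\infty}\|z_k\|\le\beta R+o(1),\qquad\limsup_{t\to\infty}\|\xi(t)\|=o(1). \tag{4c}$$
Here $o(1)\to0$ as $h\to0$, uniformly over the disturbances, for fixed plant, reference and $D$.

Thus $A=1$ means no overestimation in steady state, and $\beta=1$ means no loss of accuracy. Nonzero initial errors are treated in Remark 3.

### B. Adaptive-Robust Control with Bounded Probing

Fix $P>1$ and $1\le A\le P$. For $h<1$ put
$$\eta=h^{1/(2n+9)},\qquad\gamma=\eta^{2n+6}=h/\eta^3,\qquad\alpha=1/A^2.$$
Let $\mathcal S$ be the set of symmetric matrices with eigenvalues in $[\eta,1/\eta]$. Let $\mathrm{Proj}$ be the Frobenius projection onto this closed convex set. The functions
$$\phi_j(q)=\prod_{i=1}^n\max\{0,\,1-|q_i/\eta^2-j_i|\},\qquad j\in\mathbb Z^n,$$
sum to one, and at most $2^n$ of them are nonzero at any point.

The controller stores:

- matrices $W_j,B_j\in\mathcal S$, initially equal to $I$;
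- scalars $\rho_k,r_k,Y_k$, initially equal to $\eta$;
- an offset $\bar z_k$, initially equal to $z_0$.

At step $k$, with $\phi_j=\phi_j(q^d(t_k))$, it forms
$$W=\sum_j\phi_jW_j,\qquad B=\sum_j\phi_jB_j,\qquad x_k=z_k-\bar z_k,$$
$$Q=\frac{\alpha}{\rho_k^2}W^2+\frac{1-\alpha}{r_k^2}I,\qquad L=\frac{\alpha}{\rho_k^2}W+\frac{1-\alpha}{r_k^2}B.$$
Let $\lambda=\lambda_{\min}(W)$, with unit eigenvector $v$. The control input is
$$\tau_k=\begin{cases}P\rho_kv&\text{if }(P-1)\rho_k>\lambda Y_k\quad\text{(a probe)},\\-\mathrm{sat}_{A\rho_k}(L^{-1}Qx_k)&\text{otherwise.}\end{cases} \tag{5}$$

Once $y_k$ is measured, the residuals $\varepsilon=Wy_k-\tau_k$ and $\varepsilon'=B\tau_k-y_k$ drive the following adaptive laws.

(i) If $\|\varepsilon\|>\rho_k-\eta$, then
$$W_j\leftarrow\mathrm{Proj}\Big(W_j-\eta^2\phi_j\frac{\varepsilon y_k^T}{\|\varepsilon\|}\Big),\qquad\rho_{k+1}=\rho_k+\gamma. \tag{6}$$

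(ii) If $\|\varepsilon'\|>r_k-\eta$, then
$$B_j\leftarrow\mathrm{Proj}\Big(B_j-\eta^2\phi_j\frac{\varepsilon'\tau_k^T}{\|\varepsilon'\|}\Big),\qquad r_{k+1}=r_k+\gamma. \tag{7}$$

(iii) If step $k$ is a probe and (i) does not apply, then $Y_{k+1}=Y_k+\eta$.

Quantities that are not updated keep their values. A step is *regular* if none of (i)–(iii) applies, and *irregular* otherwise. Every probe is irregular. Finally,
$$\bar z_{k+1}=\begin{cases}\bar z_k-\mathrm{sat}_{\eta^2/2}(\bar z_k)&\text{if step }k\text{ is regular},\\z_{k+1}&\text{otherwise.}\end{cases} \tag{8}$$

**Remark 1.** The pair $(W,\rho)$ explains the data with a small torque residual. The pair $(B,r)$ explains them with a small acceleration residual. They play the roles of the light and heavy plants of Section I-B, so $B$ need not be close to $W^{-1}$. For $A=1$, the second line of (5) is simply $-\mathrm{sat}_{\rho_k}(Wx_k)$.

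The first lemma shows that one feedback serves both explanations. Let $\mathcal E_k=\{x:x^TQx\le1\}$, with $Q$ taken at step $k$.

**Lemma 1.** Let $x\in\mathcal E_k$ and $\tau=-\mathrm{sat}_{A\rho_k}(L^{-1}Qx)$. If
$$\|Wy-\tau\|\le\rho_k,\qquad\|y-B\tau\|\le r_k, \tag{9}$$
then $x+y\in\mathcal E_k$.

*Proof.* There is $\theta\in(0,1]$ with $L\tau=-\theta Qx$, and $\|\tau\|=A\rho_k$ if $\theta<1$. Define
$$F(y)=\alpha\frac{\|Wy-\tau\|^2}{\rho_k^2}+(1-\alpha)\frac{\|y-B\tau\|^2}{r_k^2}=y^TQy+2\theta y^TQx+F(0).$$
The function $F$ is nonnegative, and (9) gives $F(y)\le1$.

If $\theta=1$, then $(x+y)^TQ(x+y)=F(y)-F(-x)\le1$.

If $\theta<1$, then $F(0)\ge\alpha A^2=1$, so $y^TQy+2\theta y^TQx\le0$. This forces $y^TQx\le0$, and hence $y^TQy+2y^TQx\le0$. Thus $(x+y)^TQ(x+y)\le x^TQx\le1$. ∎

The second lemma bounds the adaptation. Its hypothesis is verified in the proof of Theorem 1.

**Lemma 2.** Let $h$ be small and $\|\sigma\|\le D$. Suppose that
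$$\|\xi(t_k)\|\le\eta^2,\qquad\rho_k\le D+1\qquad(0\le k\le K). \tag{10}$$
Then, with constants independent of $K$,
$$\rho_{K+1}\le D+O(\eta),\quad r_{K+1}\le R+O(\eta),\quad Y_{K+1}\le(P+1)R+O(\eta), \tag{11}$$
and only $O(1/\gamma)$ of the steps $0,\dots,K$ are irregular.

*Proof.* Since $\|\tau_k\|\le P\rho_k$, relation (3) gives $y_k=O(1)$ and
$$\|M_ky_k-\tau_k\|\le D+O(\eta^2),\qquad\|M_k^{-1}\tau_k-y_k\|\le R+O(\eta^2). \tag{12}$$

Let $J$ be the set of $j$ for which $\phi_j(q^d(t))>0$ at some time. The reference is bounded, so $|J|=O(\eta^{-2n})$. For small $h$, the matrices $W_j^*=M(\eta^2j)$ lie in $\mathcal S$. They satisfy $\sum_j\phi_jW_j^*=M_k+O(\eta^2)$. At all times,
$$\Phi=\sum_{j\in J}\|W_j-W_j^*\|_F^2=O(\eta^{-2n-2}).$$

Suppose that law (i) applies while $\rho_k\ge D+2\eta$. Then $\|\varepsilon\|>D+\eta$, and (12) gives
$$\frac{\varepsilon^T}{\|\varepsilon\|}\sum_j\phi_j(W_j-W_j^*)y_k\ge\|\varepsilon\|-D-O(\eta^2)\ge\eta-O(\eta^2).$$
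The projection is nonexpansive, so (6) changes $\Phi$ by at most
$$-2\eta^2\big(\eta-O(\eta^2)\big)+\eta^4\|y_k\|^2\le-\eta^3.$$
Since $\rho_k$ never decreases, law (i) applies only $O(\eta^{-2n-5})=O(\eta/\gamma)$ times after $\rho_k$ reaches $D+2\eta$. Hence $\rho_{K+1}\le D+O(\eta)$. Each application adds $\gamma$ to $\rho_k$, so there are $O(1/\gamma)$ applications in total.

The same argument treats law (ii), using $B_j^*=M(\eta^2j)^{-1}$ and the second inequality of (12).

If law (iii) applies, then $\|Wy_k-P\rho_kv\|\le\rho_k$. Taking the component along $v$ gives $\lambda v^Ty_k\ge(P-1)\rho_k>\lambda Y_k$. By (3),
$$Y_k<\|y_k\|\le(P\rho_k+D)/\mu+O(\eta^2)\le(P+1)R+O(\eta).$$
This bounds $Y_{K+1}$ and shows that law (iii) applies $O(1/\eta)$ times. ∎

### C. Stability Analysis

Define
$$\beta_+(P,A)=\Big(1-\frac{4P}{A^2(P+1)^2}\Big)^{-1/2},\qquad\text{so that}\qquad\beta_+(P,1)=\frac{P+1}{P-1}.$$

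**Theorem 1.** Let $P>1$ and $1\le A\le P$. Fix any plant, reference and $D$. For all sufficiently small $h$, if $\xi(0)=0$ and $\|\sigma\|\le D$, the controller of Section II-B ensures at all times that
$$\|\tau_k\|\le PD+O(\eta),\qquad\|\xi(t)\|=O(\eta^3). \tag{13}$$
Except at $O(\eta/h)$ samples, whose total duration is $O(\eta)$, it also ensures
$$\|\tau_k\|\le AD+O(\eta),\qquad\|z_k\|\le\beta_+(P,A)R+O(\eta). \tag{14}$$
In particular, $(P,A,\beta_+(P,A))$ is attainable on the family of all plants.

*Proof.* We prove by induction on $K$ that (10) holds and that $x_k\in\mathcal E_k$ for $k\le K$. Both hold at $K=0$. Assume them for $K$, so that Lemma 2 applies, and consider a step $k\le K$.

**Case (1): the step is regular.** It is not a probe, so $\lambda/\rho_k\ge(P-1)/Y_k$. By (11),
$$\lambda_{\min}(Q)\ge\frac{\alpha(P-1)^2}{Y_k^2}+\frac{1-\alpha}{r_k^2}\ge\frac{\alpha\big(\frac{P-1}{P+1}\big)^2+1-\alpha}{(R+O(\eta))^2}.$$
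The last numerator equals $\beta_+^{-2}$. Thus $\mathcal E_k$ lies in the ball of radius $\beta_+R+O(\eta)$.

Both residuals have slack $\eta$, and $\|W\|\le1/\eta$. Hence every $y$ with $\|y-y_k\|\le\eta^2$ satisfies (9). By (8),
$$x_{k+1}=x_k+y_k+\mathrm{sat}_{\eta^2/2}(\bar z_k).$$
Lemma 1 therefore shows that $\mathcal E_k$ contains the ball of radius $\eta^2/2$ about $x_{k+1}$.

Between steps $k$ and $k+1$, the matrix $Q$ changes only through the weights $\phi_j$. Each weight changes by $O(h/\eta^2)$, so the next matrix $W^+$ satisfies $\|W^+-W\|=O(h/\eta^3)$. Since $W\ge\eta I$, it follows that $\|W^+x\|\le(1+\kappa)\|Wx\|$ for all $x$, with $\kappa=O(h/\eta^4)$. Hence $\mathcal E_k\subset(1+\kappa)\mathcal E_{k+1}$.

For small $h$ we have $\kappa\|x_{k+1}\|\le\eta^2/2$. So $(1+\kappa)x_{k+1}\in\mathcal E_k$, which gives $x_{k+1}\in\mathcal E_{k+1}$. The offset does not grow in this case.

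**Case (2): the step is irregular.** Now $x_{k+1}=0\in\mathcal E_{k+1}$ and $\bar z_{k+1}=\bar z_k+x_k+y_k$.

Together, the two cases show that $\|x_k\|\le\beta_+R+O(\eta)$ for $k\le K+1$. Each irregular step therefore adds $O(1)$ to $\|\bar z_k\|$, and Lemma 2 gives $\|z_k\|=O(1/\gamma)$. Since $\dot e_f$ is bounded, $\|e_f\|=O(h/\gamma)=O(\eta^3)$ throughout $[0,t_{K+1}]$. The stable filter $\dot e=-\Omega e+e_f$ then gives $\|\xi\|=O(\eta^3)$. With (11), this closes the induction for small $h$ and proves (13).

The bounds (14) hold at every regular step with $\bar z_k=0$. The total increase of $\|\bar z_k\|$ is $O(1/\gamma)$. A regular step with $\bar z_k\ne0$ either removes $\eta^2/2$ from the offset or annihilates it, and the latter happens at most once per irregular step. So there are $O(1/(\gamma\eta^2))=O(\eta/h)$ exceptional samples. ∎

**Remark 2 (a gain that also decreases).** Choose a window length $T\ge\sqrt\eta$. Every $\lceil T/h\rceil$ samples, reinitialize the controller, including $\bar z=z$. Then (13) and (14) hold on each window, with $D$ and $\mu$ replaced by the supremum of $\|\sigma\|$ and the infimum of $\lambda_{\min}(M(q^d))$ *on that window*. There are $O(\eta/h)$ exceptional samples per window.

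Only the offset needs a new argument. By Lemma 2, its increases within a window total at most $K_1/\gamma$, for a constant $K_1$. The regular steps of a window can remove at least $T\eta^2/(4h)\ge1/(4\gamma\sqrt\eta)$, which exceeds $2K_1/\gamma$ for small $h$. An offset that starts at most $K_1/\gamma$ therefore vanishes somewhere in the window, and it ends at most $K_1/\gamma$. The induction continues across windows with the same constants.

**Remark 3 (arbitrary initial states).** Apply Remark 2 to the reference $q^d+\psi(t)(e(0)+t\dot e(0))$. Here $\psi$ is smooth, equals one near $t=0$ and vanishes for $t\ge1$. The plant starts on this reference, and all windows after $t=1$ involve only $q^d$. Before that time, $\sigma$ includes the torque needed for the approach. The admissible $h$ then depends on the initial state.

### D. Limits for Arbitrary Controllers

For $m>0$, let $m\Sigma=(mM,mC,mg,mf)$. A controller designed for the family $\{m\Sigma:m>0\}$ may know everything about the plant except $m$.

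**Theorem 2.** Let $\Sigma$ be any plant with $n\ge2$, and let $(P,A,\beta)$ be attainable on $\{m\Sigma:m>0\}$. Then $P>1$, $\beta\ge1$, and the following hold.

(a) If $A=1$, then $\beta\ge(P+1)/(P-1)$.

(b) For every $A$, $\beta\ge\beta_+(P,A)/5$.

(c) If $M(q)$ is a scalar multiple of $I$ and $A=P<\sqrt2$, then $\beta\ge P^2/(2\sqrt{P^2-1})$.

Theorems 1 and 2(a) together give the law (1). The proof of Theorem 2 constructs one motion that is shared by two plants.

Fix a constant reference $q_*$. Put $M_*=M(q_*)$, $\mu_*=\lambda_{\min}(M_*)$ and $\chi_k=M_*z_k$. Let $v_1,v_2$ be orthonormal eigenvectors of $M_*$, with $v_1$ belonging to $\mu_*$. After the controller selects $\tau_k$, we select a vector $w_k$ and define the motion on $[t_k,t_{k+1})$ by
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)+f(\dot q)=g(q_*)+w_k. \tag{15}$$
By Properties 1–3, the kinetic energy $E$ satisfies $\dot E=O(1+E)$ on each interval. The motion therefore has no finite escape time.

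For every $m$, (15) is also the motion of $m\Sigma$ under the torque $\tau_k$ and the disturbance $d_s=\tau_k-m(g(q_*)+w_k)$. For that plant,
$$\sigma=mw_k-\tau_k. \tag{16}$$
Since the controller is deterministic, this recursion defines an ordinary time signal $d_s$. If $\tau_k$ and $w_k$ are bounded and (4c) holds, then (3) gives
$$\chi_{k+1}=\chi_k+w_k+o(1)\quad\text{for all large }k. \tag{17}$$

**Lemma 3.** Assume the hypotheses of Theorem 2. Let $0<a<b$ satisfy $(1+b)/(b-a)>P$, and let $A'>A$ and $s,\ell,X,\delta>0$. Suppose that for each $u\in[0,A']$ there is $p\ge0$ with
$$(p-au)^2+s^2\le1,\qquad(p-bu)^2+s^2\le b^2,\qquad p^2+s^2\le\ell^2, \tag{18}$$
$$s^2+\theta^2-2X\theta\ge\delta\quad\text{for all }\theta\in[0,p]. \tag{19}$$
Then $\beta^2\ge X^2-\ell^2$. If $M_*=\mu_*I$, then $\beta\ge X$.

*Proof.* We always select $w_k$ so that
$$\|w_k-a\tau_k\|\le1,\qquad\|w_k-b\tau_k\|\le b. \tag{20}$$
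By (16), the motion is then admissible for the heavy plant $m=1/a$ with $D=1/a$. It is also admissible for the light plant $m=1/b$ with $D=1$.

The two balls in (20) meet whenever $\|\tau_k\|\le(1+b)/(b-a)$. Suppose this inequality fails for the first time at step $k$. Continuing the light plant with $\sigma=0$ then contradicts (4a) for small $h$. So the construction continues forever.

Fix $\beta'>\beta$. Apply (4b) to the light plant and (4c) to the heavy plant, for which $R=1/\mu_*$. For small $h$ and all large $k$, relation (17) holds and
$$\|\tau_k\|\le A',\qquad\|z_k\|\le\beta'/\mu_*. \tag{21}$$
Let $\Pi$ be the orthogonal projection onto the plane of $v_1,v_2$. Write $\zeta=\Pi\chi_k=(\zeta_1,\zeta_2)$ and $\zeta^+=\Pi\chi_{k+1}$. By (21), $\zeta$ is bounded and $|\zeta_1|\le\beta'$ for large $k$.

*The sideways move.* Suppose that $\tau_k=u\hat\tau$ with $\|\hat\tau\|=1$ and $0\le u\le A'$. Let $\zeta_c$ be a point of the plane with $\|\zeta-\zeta_c\|\le X$. Choose a unit vector $\nu$ in the plane with $\nu^T\hat\tau=0$ and $\nu^T(\zeta-\zeta_c)\ge0$. Set $w_k=p\hat\tau+s\nu$.

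By (18), this satisfies (20) and $\|w_k\|\le\ell$. With $\theta=p\|\Pi\hat\tau\|$, condition (19) gives
$$\|\zeta+\Pi w_k-\zeta_c\|^2-\|\zeta-\zeta_c\|^2\ge s^2+\theta^2-2X\theta\ge\delta. \tag{22}$$
We use this move, with the centre specified below, whenever it is available. At other steps we use any solution of (20).

**Case (1): $M_*=\mu_*I$.** Suppose that $\beta<X$. Take $\beta'<X$ and $\zeta_c=0$. By (21), the move is available for all large $k$. By (17) and (22), $\|\zeta\|^2$ then grows by at least $\delta/2$ per step, which contradicts (21).

**Case (2): general $M_*$.** Suppose that $\beta^2<X^2-\ell^2$, and take $\beta'$ with $\beta'^2<X^2-\ell^2$. On the strip $|\zeta_1|\le\beta'$ define
$$V(\zeta)=\zeta_2-\sqrt{X^2-\zeta_1^2},\qquad\zeta_c=(0,V(\zeta)).$$
Then $\|\zeta-\zeta_c\|=X$, so the move is available for all large $k$. For small $h$, (17) and (22) give
$$\|\zeta^+-\zeta_c\|^2\ge X^2+\delta/2,\qquad\zeta_2^+-V(\zeta)\ge\sqrt{X^2-\beta'^2}-\ell-o(1)>0.$$
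Hence $\zeta_2^+-V(\zeta)\ge\sqrt{X^2-(\zeta_1^+)^2+\delta/2}$. The point $\zeta^+$ also lies in the strip, so
$$V(\zeta^+)-V(\zeta)\ge\sqrt{X^2+\delta/2}-X>0.$$
Thus $V\to\infty$, which contradicts the boundedness of $\zeta$. ∎

*Proof of Theorem 2.* First take $m=D=1$ and $w_k=\tau_k\pm v_1$. Choose the sign so that $|v_1^T(\chi_k+w_k)|\ge1$. Since $|v_1^T\chi_{k+1}|\le\mu_*\|z_{k+1}\|$, relations (4) and (17) give $\beta\ge1$.

(a) Let $A=1$, and take any $b>1$ with $b(P-1)<P+1$. Then $(1+b)/(b-a)>P$ for some $a\in(0,1)$. Take
$$1<X<b,\qquad0<\ell<1-a,\qquad p=\frac{\ell^2}{X+b},\qquad s=\sqrt{\ell^2-p^2}.$$
For $u\le1$, the first inequality of (18) is strict because $\ell+au<1$. The second reads
$$\ell^2-2bpu+b^2(u^2-1)\le0.$$
Its left side is convex in $u$ and negative at $u=0$ and $u=1$. Therefore (18) holds on $[0,A']$ for some $A'>1$.

Since $p<X$, condition (19) holds with $\delta=\ell^2-2Xp>0$. Lemma 3 gives $\beta^2\ge X^2-\ell^2$. Letting $\ell\to0$ and $X\to b$ yields $\beta\ge b$.

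If $P=1$, then $A=1$ and every $b>1$ is allowed, so no finite $\beta$ is attainable. Thus $P>1$, and letting $b\to(P+1)/(P-1)$ proves (a).

(b) Put $c_0=\max\{\sqrt{1-1/A^2},\,1-1/P\}\in(0,1)$. Whenever $c_0<c<1/\sqrt2$, take
$$a=c,\qquad b=1/c,\qquad A'=\ell=(1-c^2)^{-1/2},\qquad p=cu,\qquad s=1.$$
Then $(1+b)/(b-a)=1/(1-c)>P$ and $A'>A$. Condition (18) follows from the identities
$$(1/c-c)^2A'^2+1=1/c^2,\qquad c^2A'^2+1=A'^2.$$
Also $cA'<1$, so $(1+\theta^2)/(2\theta)$ decreases on $(0,cA']$ to the value $A'/(2c)$. Hence (19) holds, with some $\delta>0$, for every
$$0<X<\frac{1}{2c\sqrt{1-c^2}}. \tag{23}$$

The quantity $\beta_+^{-2}$ is at least $1-1/A^2$ and at least $(P-1)^2/(P+1)^2$. It follows that $\beta_+\le(2-c_0)/c_0$.

If $c_0\ge1/3$, then $\beta_+\le5\le5\beta$. If $c_0<1/3$, Lemma 3 with $c\downarrow c_0$ gives $\beta^2\ge1/(4c_0^2)-1$. Therefore
$$\frac{\beta_+}{\beta}\le\frac{2(2-c_0)}{\sqrt{1-4c_0^2}}\le5.$$
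The last inequality is equivalent to $104c_0^2-16c_0-9\le0$, which holds on $[0,1/3]$.

(c) Here $c_0=\sqrt{1-1/P^2}<1/\sqrt2$. Use (23) in the second conclusion of Lemma 3 and let $c\downarrow c_0$. ∎

**Remark 4.** The proof needs the steady-state bounds only on one run of consecutive samples, whose length does not depend on $h$. The same limits therefore hold if those bounds may fail on a vanishing fraction of the samples, as in Remark 2. The bound (4a), however, is needed at all times.

**Special Case:** Suppose that $M(q)$ is a scalar multiple of $I$, as it always is for $n=1$. Restrict $\mathcal S$ to scalar matrices, treat $W$ and $B$ as positive numbers, omit the probes, and replace (5) by
$$\tau_k=-\mathrm{sat}_{P\rho_k}(x_k/B). \tag{24}$$
Once the offset has vanished, (24) has the form of the switching term of ASRC [1]. Its gain is $P\rho_k$ and its boundary layer has the adapted width $hBP\rho_k$.

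**Theorem 3.** For $n=1$, the triple $(1,1,1)$ is attainable on the family of all plants. For $n\ge2$, the triple $(P,P,\beta)$ is attainable on the family of plants with scalar inertia if and only if $P>1$ and
$$\beta\ge\beta_s(P)=\begin{cases}\dfrac{P^2}{2\sqrt{P^2-1}},&P\le\sqrt2,\\[2mm]1,&P\ge\sqrt2.\end{cases}$$

*Proof.* Necessity is Theorem 2. For sufficiency, Lemma 2 is unchanged. The proof of Theorem 1 applies once Lemma 1 is replaced by the invariance of a ball, which does not vary during regular steps. Its radius will be $r_k$ for $n=1$ and $\beta_sr_k$ for $n\ge2$. Note that $\beta_s\ge1$.

Drop the index $k$, assume (9), and put $d=BP\rho$. If $\|x\|\le d$, then $\|x+y\|=\|y-B\tau\|\le r$. It remains to treat $\|x\|>d$.

**Case (1): $n=1$ and $P=1$.** By symmetry, let $d<x\le r$, so that $\tau=-\rho$. Then (9) gives $-d-r\le y\le0$, and hence $|x+y|\le r$.

**Case (2): $n\ge2$ and $1<P\le\sqrt2$.** Put $c=\sqrt{1-1/P^2}$ and $X=\beta_sr=Pr/(2c)$. Let $d<\|x\|\le X$, and write
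$$\hat x=x/\|x\|,\qquad p=-\hat x^Ty,\qquad s^2=\|y\|^2-p^2.$$
The first inequality of (9) gives
$$2P\rho Wp\ge W^2\|y\|^2+(P^2-1)\rho^2\ge2W\rho\|y\|\sqrt{P^2-1},$$
so $p\ge c\|y\|$. The second gives $(p-d)^2+s^2\le r^2$. We claim that $(X-p)^2+s^2\le X^2$.

- If $p\le cPr$, then $\|y\|^2\le p^2/c^2\le2Xp$, which is the claim.
- If $cPr\le p\le X$, the left side is at most $(X-cPr)^2+r^2=X^2$.
- If $p\ge X$, the left side is at most $(p-d)^2+s^2\le r^2\le X^2$.

Thus $\|X\hat x+y\|\le X$ and $\|d\hat x+y\|\le r\le X$. The point $x$ lies between $d\hat x$ and $X\hat x$, so convexity gives $\|x+y\|\le X$.

For $P>\sqrt2$, use the controller designed for $P=\sqrt2$. ∎

**Table I. Best accuracy ratio for various system structures**

| System structure | Torque ratios | Best $\beta$ |
|---|---|---|
| $n=1$ | $P=A=1$ | $1$ |
| $n\ge2$ | $P=A=1$ | no finite value |
| $n\ge2$ | $P>1$, $A=1$ | $(P+1)/(P-1)$ |
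| $n\ge2$ | $1<A\le P$ | between $\beta_+/5$ and $\beta_+$ |
| $n\ge2$, scalar inertia | $A=P>1$ | $\beta_s(P)$ |

**Comparison with existing adaptive-robust laws:** Theorem 2 covers every sampled implementation of the laws in [1]–[6], however their parameters are tuned with $h$. It does not conflict with their boundedness statements, which do not specify these ratios. It shows that for $n\ge2$, no threshold, leakage term or barrier can remove both overestimation and loss of accuracy. By Theorem 3, this obstruction is absent from a scalar sliding variable.

## III. Application: Nonholonomic WMR

The reduced wheel dynamics used in [1] are
$$M_R\ddot q_R+f(\dot q_R)+d_s=\tau,\qquad M_R=\begin{bmatrix}k_1&k_2\\k_2&k_1\end{bmatrix}.$$
Here $n=2$ and $\mu=k_1-|k_2|$. Theorem 2 applies as soon as the overall scale of this model is unknown, even if $k_2/k_1$ is known. Table II evaluates the formulas of Section II; its entries are not experimental data.

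**Table II. Accuracy ratios for the WMR**

| Peak ratio $P$ | 1.01 | 1.1 | 1.5 | 2 |
|---|---|---|---|---|
| Best $\beta$ for $A=1$ | 201 | 21 | 5 | 3 |
| Attainable $\beta$ for $A=P$ (rounded up) | 7.12 | 2.39 | 1.33 | 1.14 |

Suppose the torque may exceed the uncertainty bound by ten percent. If this margin is available only during the transient, no controller guarantees less than 21 times the known-model error. If it remains available in steady state, a factor of 2.39 is attainable. As $P\downarrow1$, keeping the margin improves the best $\beta$ from order $(P-1)^{-1}$ to order $(P-1)^{-1/2}$.

For wheel-speed control without friction, take $f=0$ and $\Omega=0$, and drop the condition on $\xi$ from (4c). Relation (17) is then exact. If the bounds (4) are required without their $o(1)$ terms, the lower bounds hold at every fixed sampling period, including the 20 ms used in [1].

## IV. Conclusions

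For fast-sampled EL systems with unknown inertia and at least two degrees of freedom, overestimation and loss of accuracy cannot both be eliminated. Without steady-state overestimation, their exact trade-off is $(P-1)(\beta-1)\ge2$, and a controller with no prior model attains it.

The results assume exact state samples, Euclidean torque bounds and no bound on the rate of the disturbance. The remainder $O(h^{1/(2n+9)})$ decays slowly, so the controller establishes attainability and is not offered as a practical tuning. For general inertia matrices and $A>1$, closing the factor of five remains open.
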